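# Three Senses in Which First Price Is Optimal for Mixed Autobidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galgana, Golrezaei and Teng showed that the generalized first-price auction (GFP) keeps a fraction $\beta^*\approx0.4569$ of optimal welfare when quasi-linear (QL) and value-maximizing (VM) advertisers compete for sponsored shopping slots. Up to a vanishing error, their guarantee needs only approximate incentive constraints on a finite grid of multipliers. We ask whether another auction has a better guarantee of this kind. We consider mechanisms that observe only bids and charge each advertiser between zero and the sum of her bids. They need not be monotone, continuous, or anonymous.

We prove three limits, each matched by GFP. First, if ads are ranked by bid, no payment rule improves on $\beta^*$, even with fixed valuations and unit demand. Second, if winners pay their bids and valuations may be correlated, no randomized allocation rule improves on $\beta^*$. Third, with correlated valuations, no mechanism improves on $\beta^*$ if its guarantee, like that of GFP, loses at most one unit of welfare per unit of QL regret. The proofs use auxiliary games, chiefly one with a Poisson number of entrants. The same idea shows that the first-price auction has asymptotically optimal smoothness parameters among single-item mechanisms with nonnegative payments and free withdrawal.

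*Key words:* autobidding; position auctions; price of anarchy; smoothness; Poisson games

## 1. Introduction

Consider a platform that must choose an auction for its sponsored shopping slots. Each advertiser's autobidder scales the valuations of all her products by one multiplier. Some advertisers want profit, while others want as much value as their return-on-investment (ROI) constraint allows. The platform does not know which are which, and it cannot count on their learning algorithms to converge.

Galgana et al. (2026) compare three auctions in this setting. The generalized second-price (GSP) and Vickrey–Clarke–Groves (VCG) auctions can lose almost all welfare, whereas GFP keeps a fraction $\beta^*\approx0.4569$. The GFP guarantee also degrades gracefully. Whenever ROI constraints hold, it takes the form

$$\mathrm{Wel}\ \ge\ \beta\cdot\mathrm{OPT}-\kappa\cdot(\text{QL regret})-C\cdot(\text{VM regret}),\tag{1}$$

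with $\kappa=C=1$ and $\beta$ arbitrarily close to $\beta^*$. Regret here is measured on a finite grid of multipliers.

Their constant is tight for GFP, but it could be a defect of that particular auction. The published barrier for broad classes of auctions is $1/2$ (Liaw et al. 2023), and VCG attains $1/2$ if dominated multipliers are assumed away. This raises our question.

*Can a different payment rule or allocation rule give a better welfare guarantee that is as robust as that of GFP?*

**Model overview.** We use the model of Galgana et al. (2026) with any mechanism that sees only bids and charges each advertiser between zero and the sum of her bids. The *grid price of anarchy* (PoA) of a mechanism is the best welfare fraction implied by ROI feasibility and small regret on some finite grid of multipliers. Section 3.3 explains why the grid matters when mechanisms are compared.

### 1.1. Contributions

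**Table 1.** Limits on welfare guarantees as the number of advertisers grows.

| Mechanisms | Instances used | Limit | Result |
|---|---|---|---|
| Rank by bid, any payments | Fixed valuations, unit demand | Grid PoA $\le\beta^*$ | Thm. 1 |
| Any allocation, pay-as-bid | Correlated valuations, one slot | Grid PoA $\le\beta^*$ | Thm. 2 |
| Any | Correlated valuations, one slot | $\beta\le\beta^*$ in (1) if $\kappa=1$ | Thm. 3(i) |
| Any | Fixed valuations, one slot, all QL | $\beta\le1-1/e$ in (1) if $\kappa=1$ | Thm. 3(ii) |

**Changing one rule does not help.** Theorem 1 covers GSP, VCG, all-pay rules, their hybrids, and rules that depend arbitrarily on identities and losing bids. Theorem 2 covers every randomized first-price auction.

**Changing both does not help at the same sensitivity to regret.** If (1) holds with $\kappa\ge1$ for any number of advertisers and correlated valuations, Theorem 3 gives

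$$(1-2\beta)\,e^{\kappa/(1-\beta)}\ \ge\ \kappa-\beta.\tag{2}$$

At $\kappa=1$ this says exactly that $\beta\le\beta^*$. No finite $\kappa$ allows $\beta=1/2$, and $\beta=1/2-\varepsilon$ requires $\kappa\ge\frac12\ln\frac1{4\varepsilon}$. Small markets nearly suffice: at $\kappa=1$, seven advertisers already rule out $\beta=0.458$.

### 1.2. Relationship to Prior Work and Technical Contributions

The constant $\beta^*$ is due to Deng et al. (2024). The known tight examples use an explicit price curve that makes a QL advertiser indifferent among her first-price bids. No such curve is available for an unknown mechanism, so we let the mechanism generate its own bad example.

Suppose that a Poisson number of bidders, with mean $\tau$ and valuation one, enter and play a Nash equilibrium. An outsider faces the same competition as an entrant, a property that Myerson (1998) calls environmental equivalence. Her best utility $U$ therefore equals an entrant's utility. Entrants' utilities and payments add up to their value, so

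$$\tau U+\text{revenue}\ \le\ 1-e^{-\tau}.\tag{3}$$

Thus either the outsider is kept away from the slot, or the competing bids are cheap. We hand these bids to VM advertisers who barely value the slot and who pay with ROI slack earned elsewhere. At $\tau=1/(1-\beta^*)$, inequality (3) gives the GFP constant.

Paying for overbids with slack is an idea of Aggarwal et al. (2019) and Liaw et al. (2023). The use of a crowd against a randomized allocation follows Mehta (2022) and Liaw et al. (2023). Our contributions are the entry argument and a way to turn it into an approximate equilibrium with fixed valuations under arbitrary payments.

### 1.3. Extensions

We show that the first-price smoothness parameters are asymptotically optimal (Proposition 2). We also give two results for exact equilibria with unrestricted deviations. The coarse correlated PoA of GFP remains $\beta^*$ under unit demand (Proposition 3). No continuous, monotone, unbounded winner-pays rule has a better Bayesian PoA (Proposition 4).

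### 1.4. Organization

Section 2 discusses related work, and Section 3 gives the model. Sections 4 and 5 state the results, and Section 6 concludes. The e-companion contains complete proofs.

## 2. Related Work

### 2.1. Closest Related Work

Liaw et al. (2023) study simultaneous single-slot auctions with VM advertisers. They show that highest-bid-wins auctions with monotone, unbounded prices cannot guarantee more than $1/2$. The same limit holds for anonymous monotone randomized auctions with many bidders. Their bounds concern approximate equilibria with unrestricted deviations. By adding a QL advertiser, we obtain the smaller, tight constant $\beta^*$. Theorems 1–3 drop monotonicity and anonymity but use grids, while Proposition 4 keeps unrestricted deviations.

Deng et al. (2024) prove the constant $\beta^*$ for mixed Nash equilibria of simultaneous first-price auctions, and Colini-Baldeschi et al. (2026) extend it to coarse correlated equilibria (CCE). Galgana et al. (2026) establish it for GFP in the sponsored shopping model of Dütting et al. (2026). Kroll et al. (2026) obtain the same constant for first-price formats with budgets. These tightness results concern first-price payments with allocation by bid.

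### 2.2. Smoothness and Comparisons of Auctions

Syrgkanis and Tardos (2013) introduce smooth mechanisms and prove the $1-1/e$ guarantee for first-price auctions. Feldman et al. (2016) show that it is tight for CCE of that auction. For revenue, Bergemann et al. (2019) rank standard auctions by their guarantees and favor first price. They too examine one environment in which many formats behave alike. We use this strategy for welfare.

## 3. Model

### 3.1. Sponsored Shopping and Advertiser Objectives

There are $N$ advertisers and $M$ slots with click-through rates (CTRs) $1=c_1\ge\dots\ge c_M$. Advertiser $n$ has ads with valuations $v_{n,j}\ge0$. She chooses a multiplier $\alpha_n\ge0$ and bids $b_{n,j}=\alpha_nv_{n,j}$. Her value $V_n$ is the CTR-weighted sum of the valuations of her displayed ads, and her payment is $P_n$. Under *unit demand*, only her first ad can have positive valuation.

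A QL advertiser maximizes $\mathbb E[V_n-P_n]$. A VM advertiser maximizes $\mathbb E[V_n]$ subject to the ROI constraint $\mathbb E[P_n]\le\mathbb E[V_n]$.

Valuations are either *fixed* or *correlated*, meaning drawn from a finitely supported joint distribution. A strategy maps an advertiser's own valuations to a multiplier. A *play* is a finitely supported distribution over strategy profiles, independent of the valuations. It is *feasible* if all ROI constraints hold. We write $\mathrm{Wel}=\sum_n\mathbb E[V_n]$, and $\mathrm{OPT}>0$ for expected optimal welfare.

### 3.2. Mechanisms

For each $N$ and each CTR vector, a *mechanism* maps bids to a possibly random assignment of ads to slots and to expected payments satisfying

$$0\le P_n\le\textstyle\sum_jb_{n,j}.\tag{4}$$

A *ranking mechanism* assigns slots in decreasing order of bids, with a fixed priority order at ties. A *pay-as-bid mechanism* has $P_n=\alpha_nV_n$. GFP is both.

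### 3.3. Equilibria and the Price of Anarchy

Fix a finite grid $G\subset[0,\infty)$ and a feasible play. Advertiser $n$ may deviate to any independently randomized strategy whose multipliers lie in $G$ or are used by her in the play. Her *regret* is the largest resulting gain in her objective, or zero if there is none. A VM deviation must satisfy ROI. Let $R_G$ and $S_G$ be the total QL and VM regrets. Enlarging $G$ cannot reduce them, so we assume $0\in G$.

**DEFINITION 1.** A feasible play is a $(G,\varepsilon)$-*CCE* if $R_G+S_G\le\varepsilon\,\mathrm{OPT}$. The *grid PoA* of a mechanism is

$$\sup_{G\text{ finite},\ \varepsilon>0}\ \inf\ \mathrm{Wel}/\mathrm{OPT},$$

where the infimum is over all instances and their $(G,\varepsilon)$-CCE.

Exact equilibria with unrestricted deviations are a poor basis for optimizing over mechanisms. Consider the ranking mechanism that charges nothing. Every advertiser can approach her largest possible value by using a huge multiplier, so every CCE is efficient. Yet two advertisers who both want one slot have no CCE at all. Definition 1 gives no credit for this, and it reflects that the learners of Galgana et al. (2026) work on finite grids.

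Let $\theta\approx1.8414$ be the positive root of $\theta=2-e^{-\theta}$, and put

$$\beta^*=1-1/\theta,\qquad q^*=e^{-\theta},\qquad\phi(q)=1-q+q\ln q.$$

The function $\theta q+\phi(q)$ has minimum $\theta-1$, attained at $q^*$. Hence

$$\beta^*=\min_{0\le q\le1}\frac{q+\phi(q)}{1+\phi(q)}=\frac{q^*+\phi(q^*)}{1+\phi(q^*)},\tag{5}$$

which is the constant of Deng et al. (2024). Our benchmark is the following result, which we rederive in our notation in EC.1.

**PROPOSITION 1 (Galgana et al. 2026).** *For every $\beta<\beta^*$ there is a finite $G$ such that every feasible play of GFP satisfies $\mathrm{Wel}\ge\beta\,\mathrm{OPT}-R_G-S_G$.*

## 4. Results

### 4.1. Arbitrary Payment Rules

**THEOREM 1.** *For every $\varepsilon>0$ there are $N$ and a CTR vector with the following property. For every ranking mechanism and every finite $G$, some unit-demand instance with fixed valuations has a $(G,\varepsilon)$-CCE with $\mathrm{Wel}\le(\beta^*+\varepsilon)\mathrm{OPT}$. Hence GFP has the largest grid PoA among ranking mechanisms.*

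*Proof Overview.* There is one good slot, and every other advertiser receives a poor slot. The poor slots supply the VM advertisers' slack. In an auxiliary game, each advertiser competes for the good slot with probability $\theta/N$. The lowest bid of any entrant wins only if nobody else enters. Some advertiser can therefore be given her best possible utility through cheap wins in that event alone. We make her QL, and (3) bounds the welfare.

Two difficulties remain. Cheap wins may attract the VM advertisers, and they may impose large payments on losers. We add agents to the auxiliary game whose equilibrium conditions control both effects. If the good slot then cannot be won cheaply, we obtain another instance with welfare near zero. The proof is in EC.2.1. $\square$

### 4.2. Arbitrary Allocation Rules

**THEOREM 2.** *Fix a pay-as-bid mechanism, a finite $G$, $\varepsilon\in(0,1)$, and $N\ge4/\varepsilon$. Some single-slot instance with $N$ advertisers and correlated valuations has a $(G,\varepsilon)$-CCE with $\mathrm{Wel}\le(\beta^*+\varepsilon)\mathrm{OPT}$. Hence GFP has the largest grid PoA among pay-as-bid mechanisms.*

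*Proof Overview.* Let all advertisers compete only for allocation, using bids of at most $t$. At equilibrium they pay at most $t$, and a typical advertiser wins with probability at most $1/N$ under any such bid. The crowd thus acts like a first-price threshold, whatever the allocation rule. We draw $t$ from the price curve of Deng et al. (2024). The proof is in EC.2.2. $\square$

### 4.3. Arbitrary Mechanisms

Write $Z_k(\tau)=\sum_{j=0}^k\tau^j/j!$.

**THEOREM 3.** *Fix a mechanism, $N\ge2$, a finite $G$, $\beta\in(0,1)$, $\kappa\ge1$, and $C\ge0$. Consider single-slot instances with $N$ advertisers.*

*(i) Suppose that $\mathrm{Wel}\ge\beta\,\mathrm{OPT}-\kappa R_G-CS_G$ for every feasible play with correlated valuations. Then, with $\tau=\kappa/(1-\beta)$,*

$$(1-2\beta)Z_{N-1}(\tau)+(1-\beta)\frac{\tau^N}{N!}\ \ge\ \kappa-\beta.\tag{6}$$

*(ii) Suppose that $\mathrm{Wel}\ge\beta\,\mathrm{OPT}-R_G$ for every play with fixed valuations and only QL advertisers. Then $\beta\le(Z_N(1)-1)/Z_{N-1}(1)$, which tends to $1-1/e$.*

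Letting $N\to\infty$ in (6) gives (2), even if $G$ and $C$ depend on $N$. For $\kappa=1$, inequality (2) reads $(2-\tau)e^\tau\ge1$. Its left side decreases for $\tau>1$, so $\tau\le\theta$ and $\beta\le\beta^*$.

For $\kappa=1$, inequality (6) reads $(2-\tau)Z_{N-1}(\tau)+\tau^N/N!\ge1$. The left side is about $0.857$ at $(N,\beta)=(4,0.49)$ and about $0.992$ at $(7,0.458)$, so both pairs are impossible.

*Proof Overview.* We use a Poisson number of entrants, truncated at $N-1$, and average over identities. The QL advertiser takes the slot cheaply when nobody enters. Under a randomized allocation she may have regret, but a refinement of (3) offsets that regret against the VM advertisers' payments. The proof is in EC.2.3. $\square$

## 5. Extensions

### 5.1. Optimal Smoothness

Here we allow any single-item mechanism with arbitrary action sets and nonnegative payments, provided each bidder has a withdrawal action at which she pays nothing. Following Syrgkanis and Tardos (2013), it is $(\lambda,\mu)$-*smooth* if, for every valuation profile $v$, there are randomized actions $a_n^*(v,a_n)$ such that every action profile $a$ satisfies

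$$\sum_n\mathbb E\big[u_n(a_n^*(v,a_n),a_{-n})\big]\ \ge\ \lambda\max_nv_n-\mu\sum_nP_n(a),$$

where $u_n$ is quasi-linear utility. The first-price auction is $(\mu(1-e^{-1/\mu}),\mu)$-smooth for every $\mu>0$, by the standard deviation with density $\mu/(v_n-b)$ on $[0,(1-e^{-1/\mu})v_n]$. This entire curve is optimal.

**PROPOSITION 2.** *If such a mechanism with $N$ bidders is $(\lambda,\mu)$-smooth with $\mu>0$, then $\lambda\le\mu(1-e^{-1/\mu})+\mu^{1-N}/N!$.*

### 5.2. Exact Equilibria

We now use the exact CCE and Bayesian CCE of Galgana et al. (2026). Deviations are unrestricted, and distributions need not be finitely supported. They show that unit demand raises the pure Nash PoA of GFP from $1-1/e$ to $4/5$. There is no such improvement for CCE.

**PROPOSITION 3.** *With fixed valuations and unit demand, the CCE PoA of GFP equals $\beta^*$.*

Call a ranking mechanism *regular* if the following holds with two advertisers and one slot. The loser pays nothing, and the winner pays $f(b,b')$, where $b$ is her bid and $b'$ is the losing bid. The function $f$ is continuous and nondecreasing in both arguments, and $f(b,b)$ is unbounded.

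**PROPOSITION 4.** *Every regular ranking mechanism has Bayesian CCE PoA at most $\beta^*$.*

We prove Propositions 2–4 in EC.3.

## 6. Conclusion

The constant $0.4569$ is the best grid PoA for ranking mechanisms and for pay-as-bid mechanisms. It is also the best constant for any mechanism satisfying (4) whose guarantee has GFP's sensitivity to QL regret.

### 6.1. Managerial Insights

**Choice of mechanism.** A platform that uses only bids cannot improve the worst-case guarantee of GFP by redesigning prices alone or allocation alone. It must change both, and it must accept a guarantee that depends more heavily on accurate optimization by QL advertisers.

**Open questions.** We do not show that (2) is attained for $\kappa>1$. Our results also concern what follows from small regret and ROI feasibility. A particular learning algorithm might avoid the plays that we construct.

# Electronic Companion

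## EC.1. Preliminaries and Technical Lemmas

We repeatedly use Nash's theorem that every finite game has a mixed equilibrium. We write $F^*$ for the distribution on $[0,1-q^*]$ with $\Pr[t\le s]=q^*/(1-s)$. It has an atom $q^*$ at zero and mean $\phi(q^*)$.

### EC.1.1. Proof of Proposition 1

Lemma EC.1(i) of Galgana et al. (2026), with a common target $a\ge0$, states that at every valuation and multiplier profile of GFP,

$$a\cdot\mathrm{OPT}\le\sum_nP_n+\sum_n\int_0^aV_n(\alpha',\alpha_{-n})\,d\alpha'.$$

Take expectations with $a=1-e^{-\theta}=\theta-1$. Let $G=\{1-e^{-k\theta/L}:0\le k\le L\}$ and $\theta_L=L(e^{\theta/L}-1)\ge\theta$.

Value is nondecreasing in the advertiser's own multiplier. A QL deviation to $\alpha'$ has utility $(1-\alpha')V_n$, so a right-endpoint sum bounds her integral by $\theta_L$ times the sum of her utility and regret. Multiplier $a<1$ satisfies ROI, so a VM integral is at most $a$ times the sum of her value and regret. VM payments are at most VM values in expectation. Therefore $(\theta-1)\mathrm{OPT}\le\theta_L(\mathrm{Wel}+R_G+S_G)$, and $\theta_L\to\theta$ as $L\to\infty$. $\square$

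### EC.1.2. Paying for Competing Bids

With one slot, let $x_n(b)$ and $p_n(b)$ be advertiser $n$'s winning probability and expected payment at bid profile $b$. Put $\bar x_n=\sup_ax_n(a,0)$, where all other bids are zero.

Suppose that some $\bar x_n=0$. If only $n$ has a positive valuation and everyone bids zero, then welfare and regrets are zero. This proves Theorem 2 and contradicts the hypotheses of Theorem 3. For those theorems we may therefore assume that every $\bar x_n>0$.

**LEMMA EC.1.** *Fix an advertiser $i$, a number $v>0$, and a finitely supported random bid profile $b$. Let*

$$X=\mathbb E[x_i(b)],\qquad u=X-\mathbb E[p_i(b)]/v,\qquad Q=\textstyle\sum_{n\ne i}\mathbb E[p_n(b)]/v.$$

*Suppose that $\mathbb E[x_i(a,b_{-i})-p_i(a,b_{-i})/v]\le U$ for every $a$ in $vG$ or in the support of $b_i$. For every $\delta>0$, some single-slot instance with correlated valuations has a feasible play such that, in a suitable unit of value,*

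$$\mathrm{OPT}\ge1+Q,\qquad\mathrm{Wel}\le X+Q+\delta,\qquad R_G\le[U-u]_+,\qquad S_G\le\delta.$$

*Proof.* Advertiser $i$ is QL and the others are VM. Fix $\zeta>0$, and choose bids $a_n$ with $y_n=x_n(a_n,0)\ge\bar x_n/(1+\zeta)$. Then fix $\xi\in(0,1)$. The following states occur with probabilities proportional to their weights.

- The *main state* has weight one. Advertiser $i$ has valuation $v$, the others have valuation $\xi v$, and the bids are $b$.
- For each $n\ne i$, *state $n$* has weight $\xi$. Only $n$ has a positive valuation, namely $h_n=(\mathbb E[p_n(b)]+\xi a_n+\xi v)/(\xi y_n)$, and she bids $a_n$.

Since $h_n\ge v>\xi v$, each advertiser can tell from her own valuation which bid to use. She uses multiplier zero when her valuation is zero. Advertiser $n$'s weighted value in state $n$ is $\xi y_nh_n$, which covers all her weighted payments by (4). The play is thus feasible.

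Take $v$ divided by the total weight as the unit. The states $n\ne i$ contribute $Q'=Q+\xi\sum_{n\ne i}(1+a_n/v)$ to welfare, and at least that much to OPT. The main state contributes one to OPT and at most $X+\xi$ to welfare.

The QL regret is at most $[U-u]_+$. Under arbitrary deviations, the VM advertisers gain at most $N\xi$ in the main state and $\zeta Q'$ elsewhere. Choose $\zeta$ small, and then $\xi$ small. $\square$

### EC.1.3. Poisson Entry

**LEMMA EC.2.** *Fix $\tau,v>0$ and a finite set of bids $A\ni0$. Let $q=1/Z_{N-1}(\tau)$. There are an advertiser $i$ and a finitely supported random profile $b_{-i}$, equal to zero on an event of probability $q$, such that*

$$U=\max_{a\in A}\mathbb E\big[x_i(a,b_{-i})-p_i(a,b_{-i})/v\big]\quad\text{and}\quad Q=\sum_{n\ne i}\mathbb E[p_n(0,b_{-i})]/v$$

*satisfy*

$$\tau(U-q\bar x_i)+Q\ \le\ q\,\big(Z_N(\tau)-1-\tau\big).$$

*Proof.* Consider the following finite game. Every advertiser chooses a bid in $A$. To evaluate $n$'s payoff, draw $k\in\{0,\dots,N-1\}$ with probability $q\tau^k/k!$, and then a uniformly random set $T_n$ of $k$ other advertisers. The members of $T_n\cup\{n\}$ submit their chosen bids and the rest bid zero. Advertiser $n$ receives the expectation of $x_n-p_n/v$.

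Fix a mixed equilibrium, and let $U_n$ and $Q_n$ be the quantities in the statement for the opposing bids that $n$ faces. Then $U_n$ is her equilibrium payoff.

Suppose that a uniformly random set of $k$ advertisers use their equilibrium strategies while the rest bid zero. Let $w_k$ be the expected total allocation to this set, and let $vr_k$ be its expected total payment. For uniformly random $n$, given $|T_n|=k$, the set $T_n$ is a uniform $k$-set, and $n$ is a uniform member of the uniform $(k+1)$-set $T_n\cup\{n\}$. Zero bids pay nothing, so

$$\frac1N\sum_nU_n=q\sum_{k=0}^{N-1}\frac{\tau^k}{k!}\cdot\frac{w_{k+1}-r_{k+1}}{k+1},\qquad\frac1N\sum_nQ_n=q\sum_{k=1}^{N-1}\frac{\tau^k}{k!}\,r_k.$$

Multiply the first identity by $\tau$ and add the second. The payments $r_1,\dots,r_{N-1}$ cancel and $r_N\ge0$, so

$$\frac1N\sum_n(\tau U_n+Q_n)\le q\sum_{k=1}^N\frac{\tau^k}{k!}\,w_k.$$

Now $w_1\le\frac1N\sum_n\bar x_n$, and $w_k\le1$ for all $k$. The claimed inequality therefore holds on average, and hence for some $i$. The required event is $T_i=\emptyset$. $\square$

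## EC.2. Proofs for Section 4

### EC.2.1. Proof of Theorem 1

Let $1/\delta$ be a large integer. All constants in $O(\cdot)$ are absolute. We construct a $(G,O(\delta))$-CCE with welfare ratio at most $\beta^*+O(\delta)$.

Take $N=M=\delta^{-11}$ and $c_2=\dots=c_N=\delta$. Let $z=\delta^{17}$, so that $Nz=\delta^6$. Let $\mathcal W$ be the set of multiples of $z$ in $(0,1]$, and put

$$A=\{z\}\cup\{\alpha v:\ \alpha\in G,\ \alpha>0,\ v\in\mathcal W\}.$$

Each advertiser will have one ad with valuation in $\mathcal W$ and will bid in $A$. Every permitted deviation therefore bids in $A\cup\{0\}$.

Let $p_n(b)\in[0,b_n]$ be $n$'s payment, and let $w_n(b)$ indicate that she is ranked first. A positive bid obtains CTR $\delta+(1-\delta)w_n$. A deviation to zero is never first and pays nothing. Bid and priority totally order the pairs (advertiser, bid).

**Step 1: The auxiliary game.** Each advertiser has three agents, called *high*, *low*, and *probe*, each choosing a bid in $A$. One further player, the *selector*, chooses an advertiser. These choices define two kinds of bid profile.

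- In the *market*, each advertiser is independently high with probability $\theta/N$ and low otherwise. She submits the corresponding agent's bid.
- In *test $k$*, advertiser $k$ submits her probe bid and everyone else submits her low bid.

The payoffs are as follows.

- High agent $n$ receives the expectation of $w_n-p_n$ in the market, given that $n$ is high.
- Probe agent $k$ receives $\delta^2w_k-p_k$ in test $k$.
- The selector, on choosing $k$, receives $\sum_{n\ne k}p_n$ in test $k$.
- Low agent $n$ receives the expectation of $\delta^6w_n-p_n$ in the market, given that $n$ is low. If the selector chooses $k\ne n$, she is also charged her payment in test $k$.

Fix a mixed equilibrium, and draw all choices independently from it.

Let $y_n$ be the probability that $n$ is first in the market, given that she is low. Then $\sum_ny_n\le(1-\theta/N)^{-1}\le2$. Each low agent can secure $-2z$ by bidding $z$. Hence

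$$\text{the expected payments in the low agents' payoffs total at most }2\delta^6+2Nz=4\delta^6.\tag{EC.1}$$

In particular, the selector's payoff is at most $4\delta^6$. Since she is best responding, this bounds the low agents' expected total payment in *every* test. A probe agent can secure $-z$, so she pays at most $\delta^2+z$. Thus

$$\text{expected revenue in every test is at most }2\delta^2.\tag{EC.2}$$

Likewise, high agent $n$ has payoff $U_n\ge-z$ and expected payment at most $2$.

**Step 2: Choosing the QL advertiser.** Let $i$ minimize $U_n$, and put $q=(1-\theta/N)^{N-1}$. Consider the lowest pair (advertiser, bid) used by any high agent with positive probability. That bid is first only if no other advertiser is high. It is a best response and payments are nonnegative, so its owner's payoff is at most $q$. Hence

$$U_i\le q.\tag{EC.3}$$

Let $H$ be the expected total payment of high advertisers in the market. Then $\frac\theta N\sum_nU_n+H$ is the probability that a high advertiser is first. Therefore

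$$\theta U_i+H\le1-(1-\theta/N)^N=\theta-1+O(\delta).\tag{EC.4}$$

**Step 3: If the probe often loses, welfare is near zero.** Suppose that $i$ is first in test $i$ with probability less than $1-2\delta$. Let $\mathcal L$ be the distribution in which everyone submits her low bid. Given that $n$ is low, the market is all low with probability $q$. By (EC.1), expected revenue under $\mathcal L$ is at most $4\delta^6/q=O(\delta^6)$.

Probe agent $i$ has payoff less than $\delta^2(1-2\delta)$. Any bid of hers in $A$ that is first against $\mathcal L$ with probability at least $1-\delta$ must therefore cost more than $\delta^3$ in expectation.

Let $T$ be the highest pair among $i$'s opponents under $\mathcal L$. Let $t$ be the highest pair with $\Pr[T\ge t]\ge\delta$, so that $\Pr[T>t]<\delta$. Use the bid distribution

$$(1-\delta)\,\mathcal L(\,\cdot\mid T\ge t)+\delta\,\mathcal L.$$

Its expected revenue is $O(\delta^5)$. Make everyone QL, with valuation $\delta^4$ for $i$ and $z$ for the others.

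A bid of $i$ that outranks $t$ is first against $\mathcal L$ with probability above $1-\delta$. It now costs more than $\delta\cdot\delta^3$, so it has negative utility. Any other bid is first with probability at most $\delta$, so it has utility at most $2\delta^5$.

Her own bid is independent of the other bids, so her utility in the play is also at most $2\delta^5$. Since her payment is $O(\delta^5)$, her value and her regret are $O(\delta^5)$. Every other advertiser has value at most $z$, and regret at most $z$ plus her payment. Thus welfare and total regret are $O(\delta^5)$, while $\mathrm{OPT}\ge\delta^4$. The theorem holds in this case.

From now on, assume that $i$ is first in test $i$ with probability at least $1-2\delta$.

**Step 4: The play.** With probability $\delta^2$, use the test chosen by the selector. Otherwise draw the market and toss an independent coin with success probability $s\in[0,1-\delta^2]$. If the coin succeeds and no advertiser other than $i$ is high, replace $i$'s bid by the maximum of that bid and her probe bid.

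Let $X(s)$ be the probability that $i$ is first, which is continuous in $s$. High agent $i$ could copy low agent $i$, so $y_i\le U_i+4\delta^6$ by (EC.1). Hence

$$X(0)\le\delta^2+\theta/N+y_i\le U_i+O(\delta).$$

On the other hand, (EC.3) gives

$$X(1-\delta^2)\ge(1-\delta^2)^2\,q\,(1-2\delta)\ge U_i-O(\delta).$$

We can therefore fix $s$ so that $X=X(s)$ satisfies $|X-U_i|=O(\delta)$.

The realized profile is always the market profile, the profile of test $i$, or that of the selector's test. Let $\bar P_n$ be $n$'s expected payment. By (EC.1) and (EC.2), there are $e_n\ge0$ with

$$\bar P_n\le4/N+e_n,\qquad\sum_ne_n\le5\delta^2,\qquad\sum_n\bar P_n\le H+5\delta^2.$$

Advertiser $i$ is QL with valuation one. Every $n\ne i$ is VM, and her valuation $v_n$ is the least positive multiple of $z$ that is at least $\bar P_n/\delta$. Then

$$v_n\le5\delta^{10}+e_n/\delta=O(\delta),\qquad\sum_{n\ne i}v_n=O(1/\delta).\tag{EC.5}$$

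In particular, $v_n\in\mathcal W$. Her value is always at least $\delta v_n\ge\bar P_n$, so the play is feasible.

**Step 5: Incentives.** With probability $1-\delta^2$, advertiser $i$ faces the market's opposing bids. Each permitted deviation thus gives her utility at most $\delta+\delta^2+(1-\delta^2)U_i=U_i+O(\delta)$. Her utility in the play is at least $X-\bar P_i\ge U_i-O(\delta)$. Hence $R_G=O(\delta)$.

Now fix $n\ne i$ and a randomized deviation that satisfies ROI. Let $x$ be its probability of being first against the market. Let $\pi$ be the total expected payment that it would incur in low agent $n$'s payoff. Her equilibrium condition gives

$$\delta^6x-\pi\le\delta^6y_n.$$

This remains true if the deviation uses bid zero, which is never first and pays nothing.

The play uses the selector's test with probability $\delta^2$. It uses the market with a failed coin with probability at least $\delta^2/2$. The deviation therefore pays at least $\delta^2\pi/2$. Its value is at most $v_n$, so ROI gives $\pi\le2v_n/\delta^2$, and

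$$x\le y_n+2v_n\delta^{-8}.$$

Raising $i$'s bid cannot make $n$ first, so the deviation is first in the play with probability at most $x+\delta^2$. Advertiser $n$ already has value at least $\delta v_n$, so she gains at most $v_n(x+\delta^2)$. Using (EC.5) and $x\le1$,

$$S_G\le5\delta^{10}\sum_{n\ne i}\big(y_n+2v_n\delta^{-8}\big)+\sum_{n\ne i}\frac{e_n}\delta+\delta^2\sum_{n\ne i}v_n=O(\delta).$$

**Step 6: Welfare.** Put $Q=\delta\sum_{n\ne i}v_n$, so that $Q\le H+O(\delta)$. Then $\mathrm{OPT}=1+Q$ and

$$\mathrm{Wel}\le X+\delta+Q+\max_{n\ne i}v_n\le U_i+Q+O(\delta).$$

Since $1-\beta^*=1/\theta$, inequality (EC.4) gives

$$\mathrm{Wel}-\beta^*\mathrm{OPT}\le\frac{\theta U_i+H-(\theta-1)}\theta+O(\delta)\le O(\delta).$$

As $\mathrm{OPT}\ge1$, choosing $\delta$ small in terms of $\varepsilon$ gives the required play. Proposition 1 shows that GFP attains $\beta^*$. $\square$

### EC.2.2. Proof of Theorem 2

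Let $\delta=\varepsilon/4$, so that $1/N\le\delta$. Put $\hat x_n=\sup_bx_n(b)$, and choose profiles $b^n$ with $x_n(b^n)\ge\hat x_n-\delta$. Choose $v$ so large that the bids in each $b^n$ sum to at most $\delta v$. Let $A=vG\cup\{b^1_1,\dots,b^N_N\}$.

For $t>0$, consider the finite game in which each advertiser bids in $A\cap[0,tv]$ and receives payoff $x_n$. Only finitely many games arise. Fix an equilibrium of each, and call its payoffs $W_n(t)$. They sum to at most one. Draw $t$ from $F^*$, and choose $i$ with $\mathbb E[W_i(t)\mathbf 1\{t>0\}]\le\delta$.

Let the bids be $b^i$ if $t=0$. Otherwise draw them from the equilibrium for $t$. When $t>0$, revenue is at most $tv$, and advertiser $i$, with valuation $v$, has nonnegative utility. In the notation of Lemma EC.1,

$$X\le q^*+\delta,\qquad Q\le\phi(q^*)+\delta,\qquad u\ge q^*\hat x_i-2\delta.$$

Consider a bid $\alpha v\in A$. If $\alpha\ge1$, its utility is nonpositive. Suppose that $\alpha<1$. When $t>\alpha$, the bid is available in the game for $t$, so it wins with probability at most $W_i(t)$. The event $t\le\alpha$ has probability at most $q^*/(1-\alpha)$. The bid's utility, divided by $v$, is therefore at most

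$$(1-\alpha)\Big(\frac{q^*\hat x_i}{1-\alpha}+\delta\Big)\le q^*\hat x_i+\delta.$$

Lemma EC.1 now gives a feasible play with $R_G+S_G\le4\delta\le\varepsilon\,\mathrm{OPT}$. The ratio $(q^*+Q)/(1+Q)$ has slope between zero and one in $Q$. By (5),

$$\frac{\mathrm{Wel}}{\mathrm{OPT}}\le\frac{q^*+Q+2\delta}{1+Q}\le\beta^*+3\delta.\qquad\square$$

### EC.2.3. Proof of Theorem 3

*Part (i).* Fix $\delta>0$. Choose bids $a_n$ with $x_n(a_n,0)\ge\bar x_n-\delta$, and choose $v>0$ with $a_n\le\delta v$ for all $n$. Apply Lemma EC.2 with $\tau=\kappa/(1-\beta)$ and $A=vG\cup\{a_1,\dots,a_N\}$. By (4), the bid $a_i$ shows that $U\ge q\bar x_i-2\delta$.

On the event of probability $q$ from that lemma, let $i$ bid $a_i$ with probability $s$. In all other cases she bids zero. The others bid zero on that event, so $Q$ does not depend on $s$.

Her normalized utility $u(s)$ is continuous, with $u(0)\le U$ and $u(1)\ge q\bar x_i-2\delta$. We can thus choose $s$ so that

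$$q\bar x_i-2\delta\le u\le U.$$

Her winning probability satisfies $X\le u+\delta$. Since $\kappa\ge1$ and $\bar x_i\le1$,

$$X+\kappa(U-u)\le\kappa U-(\kappa-1)u+\delta\le q+\kappa(U-q\bar x_i)+2\kappa\delta.$$

Apply the assumed guarantee to the play from Lemma EC.1. It gives

$$\beta(1+Q)\le X+Q+\kappa(U-u)+(1+C)\delta.$$

Combining these inequalities with $\kappa=(1-\beta)\tau$ and Lemma EC.2,

$$\beta\le q+(1-\beta)\,q\,\big(Z_N(\tau)-1-\tau\big)+(1+C+2\kappa)\delta.$$

Let $\delta\to0$ and multiply by $Z_{N-1}(\tau)=1/q$. We obtain $\beta Z_{N-1}(\tau)\le\beta-\kappa+(1-\beta)Z_N(\tau)$, which is (6).

*Part (ii).* Apply Lemma EC.2 with $\tau=v=1$ and $A=G$. Since $\bar x_i\le1$, it gives $U+Q\le q(Z_N(1)-1)$.

Make everyone QL. Advertiser $i$ has valuation one and bids zero. The others have valuation $\xi\in(0,1)$ and bid $b_{-i}$. Since $0\in G$, advertiser $i$'s value and regret sum to $U$. Every other advertiser has value at most $\xi$, and regret at most $\xi$ plus her payment. Hence

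$$\beta\le\mathrm{Wel}+R_G\le U+Q+2N\xi.$$

Let $\xi\to0$. $\square$

## EC.3. Proofs for Section 5

### EC.3.1. Proof of Proposition 2

Let $D_n$ be bidder $n$'s smoothness deviation from withdrawal when she has valuation one and everyone else has valuation zero. The other bidders' utilities are then nonpositive. So at every profile in which $n$ withdraws, $D_n$ gives her utility at least $\lambda$ minus $\mu$ times the revenue.

Let $r_k$ be expected revenue when a uniformly random set of $k$ bidders independently play their $D_n$ and the rest withdraw. Then $r_0=0$. Averaging over such a set and a uniformly random deviator outside it gives

$$\frac{1-r_{k+1}}{k+1}\ge\lambda-\mu r_k,\qquad0\le k<N.$$

By induction, every $r_k$ is finite. With $\tau=1/\mu$ and $d=1-\lambda/\mu$, this becomes

$$\frac{\tau^k}{k!}(1-r_k)\le d\,\frac{\tau^k}{k!}+\frac{\tau^{k+1}}{(k+1)!}(1-r_{k+1}).$$

Summing over $k$ and using $r_N\ge0$ gives $1\le d\,Z_{N-1}(\tau)+\tau^N/N!$. Since $1\le Z_{N-1}(\tau)\le e^\tau$, we conclude that $d\ge e^{-\tau}-\tau^N/N!$, which is the claim. $\square$

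### EC.3.2. Proof of Proposition 3

The guarantee $\beta^*$ is Theorem 1 of Galgana et al. (2026). For the matching example, fix $\delta\in(0,q^*)$. Draw $t\in[\delta,1-q^*]$ from the distribution $F$ defined by

$$\delta+(1-\delta)F(t)=\frac{q^*}{1-t}.$$

Then $\mathbb E[t]\to\phi(q^*)$ as $\delta\to0$. Let $\omega=\mathbb E[t]/(K\delta(1-3\delta))$, where the integer $K$ is so large that $(1+\delta)\omega\le\delta^2$. In particular, $2\omega<\delta$.

There is one slot with CTR one, and there are $K$ slots with CTR $\delta$. In decreasing order of priority, the advertisers are a QL advertiser with valuation one, $K$ VM advertisers with valuation $\omega$, and a QL advertiser with valuation $\delta\omega$.

The first advertiser bids $\delta$, and one uniformly random VM advertiser bids $t$. All the others submit a common bid $h$, drawn independently. It equals $2\omega$ with probability $\delta$ and $\delta\omega$ otherwise.

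*QL incentives.* Every bid in $[\delta,1-q^*]$ gives the first advertiser utility $q^*$. Higher bids give less, and lower bids give at most $\delta<q^*$. The last advertiser receives nothing, and any slot would cost her at least her valuation per click.

*VM incentives.* Total expected VM payments are at most $\mathbb E[t]+3K\delta^2\omega=K\delta\omega$. Each VM advertiser has the same expected payment and has value at least $\delta\omega$, so ROI holds.

Suppose that one of them deviates to a bid $b$ and obtains expected CTR $x$. Her expected value $V$ and payment $P$ satisfy

$$V-\delta(P-V)=x\big((1+\delta)\omega-\delta b\big).$$

This is at most $\delta\omega$ in each of three cases.

- If $b<2\omega$, she is never first and gets no slot when $h=2\omega$, so $x\le(1-\delta)\delta$.
- If $2\omega\le b<\delta$, then $x\le\delta$ and the second factor is at most $\omega$.
- If $b\ge\delta$, the second factor is nonpositive.

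By averaging, every randomized deviation that satisfies ROI has value at most $\delta\omega$. The distribution is thus a CCE.

Finally, $\mathrm{OPT}=1+K\delta\omega$ and $\mathrm{Wel}\le q^*/(1-\delta)+K\delta\omega+\omega$. As $\delta\to0$, we have $\omega\to0$ and $K\delta\omega\to\phi(q^*)$. By (5), the resulting bound on the welfare ratio tends to $\beta^*$. $\square$

### EC.3.3. Proof of Proposition 4

We adapt the first-price example of Deng et al. (2024). Advertiser 1 is QL and wins ties, and advertiser 2 is VM. Put $\rho(b)=f(b,0)$, so that $\rho(0)=0$.

Suppose first that $\rho$ is bounded by some $B>0$. For large $b$, let advertiser 1 have valuation $f(b,b)$ and bid zero. Let advertiser 2 have valuation $B$ and bid $b$. Advertiser 2 always wins and satisfies ROI. Winning would cost advertiser 1 at least her valuation. This is an equilibrium, and its welfare ratio tends to zero as $b\to\infty$.

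Now suppose that $\rho$ is unbounded. For $t\ge0$, let $b(t)$ be the least bid with $\rho(b(t))=t$. Fix $\xi\in(0,1)$ and use two equally likely states.

- In the first, draw $t$ from $F^*$. Advertiser 1 has valuation one and bids zero. Advertiser 2 has valuation $\xi t$ and bids $b(t)$.
- In the second, advertiser 1 has valuation zero. Advertiser 2 has valuation $\phi(q^*)+\xi$ and bids $\xi$.

Advertiser 2 wins whenever her valuation is positive, so she cannot gain. Her expected payments in the two states sum to at most $\phi(q^*)+\xi$, so ROI holds.

In the first state, advertiser 1 has utility $q^*$. A bid $a$ wins only if $t\le\rho(a)$, and it then pays at least $\rho(a)$. By the definition of $F^*$, its utility is at most $q^*$. The strategies therefore form a Bayesian CCE, with welfare ratio at most

$$\frac{q^*+\phi(q^*)+2\xi}{1+\phi(q^*)}.$$

By (5), this tends to $\beta^*$ as $\xi\to0$. $\square$
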